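# A Dimension-Free Sketch for Computing Target Subspaces in Distance-based Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to compute a smallest subspace whose removal makes $X\in\mathbb R^p$ independent of $Y\in\mathbb R^q$. We measure the remaining dependence by a version of *distance covariance* (dCov) that uses the moments of $X$ up to order $k$. For every data set, we show that the span of certain randomly weighted means contains, with high probability, a subspace of dimension at most $d$ whose loss is within a factor $1+\epsilon$ of the global minimum for that dimension. The number of means depends only on $d$, $k$, $\epsilon$ and the failure probability.

For sub-Gaussian $X$ and square-integrable $Y$, both normalized, this gives a model-free estimator. With high probability, its dimension is at most the unknown minimum $d_x$, and every direction orthogonal to it has squared dCov at most $\tau$ with $Y$. It needs $N=Cp^{O(1/\tau^2)}$ observations and $C(N+p+q)^3$ real arithmetic operations, where the large constant $C$ depends only on $d_x$, $\tau$ and the failure probability.

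## 1 Introduction

This paper gives an algorithm with a global guarantee for the dimension reduction problem of Ni, Yu, Ko and Huo (2019). For random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, the problem is to find a smallest subspace $\mathcal S$ with

$$Q_{\mathcal S}X\perp\!\!\!\perp Y, \tag{1.1}$$

where $Q_{\mathcal S}$ projects onto $\mathcal S^\perp$. The same is then done with $X$ and $Y$ exchanged.

Ni et al. assume that the directions independent of $Y$ form a linear space. They build $\mathcal S$ one direction at a time by optimizing dCov (Székely, Rizzo and Bakirov, 2007) over a sphere. Their statistical theory concerns global optimizers of these nonconvex problems, and their consistency theorems take the estimated dimension to be correct. Their solver is only shown to reach stationary points. This leaves open whether the subspace and its dimension can be found efficiently without a model. We show that they can, for sub-Gaussian predictors, when the target dimension and the tolerated dependence are fixed.

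The difficulty is that (1.1) is not a low-rank condition. The subspace $\mathcal S$ can be a line even though every direction of $X$ is needed to predict $Y$ (Example 4.2). Condition (1.1) says only that certain polynomials vanish on $\mathcal S^\perp$.

Our starting point is that a random subspace of dimension larger than $\dim\mathcal S$ meets $\mathcal S^\perp$. At a point of the intersection, the gradients of these polynomials lie in $\mathcal S$. We do not know where the intersection is, so we collect the gradients at all points of the random subspace. Their span, after a similar compression of the response, is the *sketch*. Our main theorem shows that the sketch contains a nearly optimal answer even if the polynomials have multiple zeros or are perturbed arbitrarily.

### 1.1 Existing Dimension Reduction and Erasure Methods

Inverse regression (Li, 1991; Cook and Weisberg, 1991) estimates the central subspace, which is defined by conditional independence. It relies on linearity and coverage conditions. The dCov method of Sheng and Yin (2016) assumes that the relevant and irrelevant parts of $X$ are independent, and it uses a local solver. Moment methods with computational guarantees exist for independent components (Vempala and Xiao, 2011) and for Gaussian predictors (Damian, Lee and Bruna, 2025). Neither structure follows from (1.1).

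Problem (1.1) also appears as stationary subspace analysis (von Bünau et al., 2009). The closest work there is by Király et al. (2012), who treat differences of cumulants as polynomials and recover the subspace under genericity assumptions. In machine learning the problem is called concept erasure. Belrose et al. (2023) solve its first-moment version. Recent methods for nonlinear dependence, such as that of Akbari, Afshari and Boddeti (2026), learn nonlinear transformations instead.

### 1.2 Existing Sketching and Algebraic Results

Random range finders for matrices are due to Sarlós (2006) and Halko, Martinsson and Tropp (2011), among others. Razenshteyn, Song and Woodruff (2016) combine a sketch with a polynomial system solver, and Song, Woodruff and Zhong (2019) apply this strategy to tensors. We follow the same strategy. Our problem differs because one subspace is removed from all arguments of a tensor at once, so the loss may vanish to high order at the solution. The use of gradients as normal vectors comes from generalized principal component analysis (Vidal, Ma and Sastry, 2005), where points of the subspace are observed.

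The least codimension of a subspace on which a form vanishes is its *slice rank*. Slice rank of tensors is NP-hard to compute (Bläser et al., 2021). The $G$-stable rank of Derksen (2022) approximates it within a multiplicative factor, and Doğan, Sakabe and Walter (2026) give algorithms for that relaxation. Our algorithm does not enlarge the dimension.

### 1.3 Summary of main contributions

1. For any finite system of symmetric tensors, a sketch of dimension independent of $p$ contains a $(1+\epsilon)$-optimal subspace with high probability (Theorem 3.1). No genericity, eigengap or condition number is involved.
2. For fixed order, target dimension, accuracy and failure probability, the empirical loss can therefore be minimized to this factor, plus a chosen additive tolerance, in polynomially many real arithmetic operations (Theorem 3.2).
3. For sub-Gaussian $X$ and square-integrable $Y$, we prove non-asymptotic bounds for the subspace that the algorithm actually returns, with the dimension unknown (Theorems 3.4 and 3.5).
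4. In the population, if $X$ has an exponential moment and $k$ moments determine the independent directions, then $O_k(d^k)$ vectors span all target subspaces of dimension at most $d$ (Theorem 2.5). This order is sharp.

Section 2 presents the method and Section 3 its guarantees. Section 4 gives examples that show the limits of the results, and Section 5 concludes. The proofs are in the appendix.

### 1.4 Notations

- **Projections.** $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$.
- **Subspace distance.** $\Delta(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_{\rm op}$.
- **Tensors.** Multilinear maps carry the Frobenius norm. $T_a[\mathcal S^j,\mathcal W^{a-j}]$ is the restriction of an $a$-linear map $T_a$ to $j$ arguments in $\mathcal S$ and $a-j$ arguments in $\mathcal W$.
- **Distance covariance.** $\mathcal V^2$ is the squared dCov. For integrable variables it is zero exactly under independence.
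- **Cost.** Real arithmetic operations, comparisons, square roots and Gaussian draws each cost one operation.

## 2 Methodology

Section 2.1 defines the targets, the loss and the sketch. Section 2.2 gives the algorithms, and Section 2.3 records an algebraic consequence.

### 2.1 Dimension Reduction without the Linearity Assumption

**Definition 2.1 (Target subspaces).** Let $\mathcal I_X=\{u:u^TX\perp\!\!\!\perp Y\}$. A *target subspace* is a subspace that satisfies (1.1) and is minimal under inclusion. Let $d_x$ be the least dimension of a target subspace.

By characteristic functions, (1.1) is equivalent to $\mathcal S^\perp\subseteq\mathcal I_X$. The *linearity assumption* of Ni et al. says that $\mathcal I_X$ is a linear space. In that case the only target subspace is their $\mathcal S_X=\mathcal I_X^\perp$. We use this assumption only where stated.

**Definition 2.2 (Systems and loss).** A *system of order $k$* on a Euclidean space $\mathcal E$ is a list $T=(T_1,\dots,T_k)$ of symmetric multilinear maps $T_a:\mathcal E^a\to\mathcal H$, where $\mathcal H$ is a Euclidean space. Put

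$$\|T\|^2=\sum_{a=1}^k\|T_a\|^2,\qquad L_T(\mathcal S)=\|T|_{\mathcal S^\perp}\|,\qquad \operatorname{opt}_d(T)=\min_{\dim\mathcal S\le d}L_T(\mathcal S).$$

By Schoenberg (1938), there is a map $\psi$ from $\mathbb R^q$ to a Hilbert space with $\psi(0)=0$ and $\|\psi(y)-\psi(y')\|^2=\|y-y'\|$. Write $\bar\psi=\psi(Y)-\mathbb E\psi(Y)$. The *moment system* of $(X,Y)$ is

$$T_a(x_1,\dots,x_a)=\mathbb E\big[(x_1^TX)\cdots(x_a^TX)\,\bar\psi\big],\qquad 1\le a\le k. \tag{2.1}$$

Its values span a finite-dimensional space, which serves as $\mathcal H$. Up to a constant, $L_T(\mathcal S)^2$ is the generalized squared dCov of $Q_{\mathcal S}X$ and $Y$, with a polynomial kernel on the predictor side (Sejdinovic et al., 2013).

**Proposition 2.3.** *Suppose $\mathbb Ee^{c\|X\|}<\infty$ for some $c>0$, and $\mathbb E\|Y\|^2<\infty$. For every $k$, (1.1) implies $L_T(\mathcal S)=0$. There is a finite $k_0$, depending on the distribution, such that for $k\ge k_0$,*

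$$\mathcal I_X=\{u:T_a(u,\dots,u)=0\text{ for all }a\le k\}.$$

*For such $k$, (1.1) is equivalent to $L_T(\mathcal S)=0$.*

**Definition 2.4 (Sketch).** The *contraction* of $T_a$ with $x_2,\dots,x_a\in\mathcal E$ and $h\in\mathcal H$ is the vector $v\in\mathcal E$ defined by

$$\langle v,e\rangle=\langle h,T_a(e,x_2,\dots,x_a)\rangle\qquad(e\in\mathcal E).$$

Now let $\mathcal E=\mathbb R^p$. Draw a standard Gaussian $p\times m$ matrix $G$ and standard Gaussian vectors $h_1,\dots,h_{m'}\in\mathcal H$, all independent. The *$(m,m')$-sketch* $\mathcal K$ is the span of all contractions with $a\le k$, $x_i\in\operatorname{range}(G)$ and $h\in\{h_1,\dots,h_{m'}\}$.

By symmetry and multilinearity,

$$\dim\mathcal K\le m'\binom{m+k-1}{k-1}.$$

**Theorem 2.5 (Exact containment).** *Let $T$ be any system of order $k$ on $\mathbb R^p$, and let $d\ge1$. Almost surely, the $(2d,d)$-sketch contains every subspace of dimension at most $d$ that is minimal under inclusion among the subspaces of zero loss.*

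*In particular, under the conditions of Proposition 2.3 with $k\ge k_0$, it contains every target subspace of dimension at most $d$.*

Both results are proved in Appendix A.

### 2.2 Algorithmic Implementation

Given data $(X_i,Y_i)_{i\le N}$, let $\widehat T$ be the moment system of the empirical distribution. Let $D$ be $-\frac12$ times the doubly centered matrix of the distances $\|Y_i-Y_j\|$. Then $D$ is the Gram matrix of the centered vectors $\psi(Y_i)$, and

$$L_{\widehat T}(\mathcal S)^2=\frac1{N^2}\sum_{i,j=1}^ND_{ij}\sum_{a=1}^k(X_i^TQ_{\mathcal S}X_j)^a. \tag{2.2}$$

For an accuracy $\epsilon\in(0,1]$ and a failure probability $\sigma\in(0,1)$, put

$$m=\left\lceil\frac{(128k^2d)^{k+5}}{\sigma\epsilon^2}\right\rceil,\qquad r=m\binom{m+k-1}{k-1}. \tag{2.3}$$

**Algorithm 1 (Fixed dimension).** The inputs are $k,d,\epsilon,\sigma$ and a tolerance $\delta>0$.

- **Step 0.** If $d=0$, return $\{0\}$.
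- **Step 1.** Independently draw a standard Gaussian $G\in\mathbb R^{p\times m}$ and $b_1,\dots,b_m\sim N(0,D)$.
- **Step 2.** Let $\mathcal K$ be the span of the $r$ weighted means
$$\frac1N\sum_{i=1}^Nb_{li}\,(G^TX_i)^\alpha X_i,\qquad l\le m,\quad\alpha\in\mathbb N_0^m,\quad|\alpha|\le k-1.$$
- **Step 3.** Minimize $L_{\widehat T}$, to additive accuracy $\delta$, over subspaces of $\mathcal K$ of dimension at most $d$ (Appendix C). Return the result.

Step 2 produces the $(m,m)$-sketch of $\widehat T$. Each $b_l$ is a Brownian motion evaluated at the responses and centered, as in Brownian covariance (Székely and Rizzo, 2009). Step 3 has at most $rd$ real unknowns, whatever $p$ is.

**Algorithm 2 (Unknown dimension).** The inputs are $k,\sigma,\delta$.

- **Step 0.** Set $d=0$.
- **Step 1.** If $d=p$, return $\mathbb R^p$. Otherwise run Algorithm 1 with $\epsilon=1$ to obtain $\widehat{\mathcal S}$.
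- **Step 2.** If $L_{\widehat T}(\widehat{\mathcal S})\le3\delta$, return $\widehat{\mathcal S}$. Otherwise increase $d$ by one and go to Step 1.

To reduce $Y$, exchange the two vectors in the algorithms and in the assumptions below.

### 2.3 Relationship with Slice Rank

**Corollary 2.6.** *Let $f$ be a nonzero real or complex form of degree $k$ and slice rank $d$. The intersection of all subspaces of codimension $d$ on which $f$ vanishes has codimension at most $\binom{2d+k-2}{k-1}$.*

Kazhdan and Polishchuk (2023) conjectured that this codimension is bounded in terms of $d$ and $k$, and proved it for $k\le3$ or $d\le2$. For cubics, Polishchuk and Wang (2022) obtain a better constant than ours. Karam (2023) proves related boundedness results for tensors. We record the corollary for its explicit bound and make no priority claim for boundedness itself.

## 3 Convergence Analysis

Section 3.1 treats optimization for arbitrary data. Section 3.2 treats independent samples.

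### 3.1 Global Optimality

The following is our main result.

**Theorem 3.1 (Near-optimal containment).** *Let $T$ be any system of order $k$ on $\mathbb R^p$, let $d\ge1$, and let $m$ be as in (2.3). With probability at least $1-\sigma$, the $(m,m)$-sketch contains a subspace $\mathcal S$ with*

$$\dim\mathcal S\le d,\qquad L_T(\mathcal S)\le(1+\epsilon)\operatorname{opt}_d(T).$$

The error is relative to the optimum, which may be arbitrarily small compared with $\|T\|$. The proof is in Appendix B. It first finds the angle by which an optimal subspace can be tilted at small cost. It then shows that the sketch contains a vector within that angle, and repeats the argument orthogonally to this vector.

**Theorem 3.2.** *For every data set and $d\ge1$, Algorithm 1 uses*

$$(N+p+q)^3r^{O(k)}+r^{O(rd)}\log\big(2+\|\widehat T\|/\delta\big)$$

*operations. With probability at least $1-\sigma$, its output satisfies*

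$$L_{\widehat T}(\widehat{\mathcal S})\le(1+\epsilon)\operatorname{opt}_d(\widehat T)+\delta.$$

For fixed $k$ and $\sigma$, the factor $r^{O(rd)}$ is $2^{\operatorname{poly}(d/\epsilon)}$. The exponents of $N$, $p$ and $q$ do not depend on $d$. The proof is in Appendix C.

### 3.2 Non-asymptotic Error Bounds

**Assumption 3.3 (Tails and scale).** The data are independent copies of $(X,Y)$. We have $\mathbb E\|Y\|^2\le1$, and $(\mathbb E|u^TX|^s)^{1/s}\le\sqrt s$ for all unit vectors $u$ and all $s\ge2$.

After rescaling, this covers every sub-Gaussian predictor and every square-integrable response. It allows $\|X\|$ to be of order $\sqrt p$. Below, $T$ is the moment system (2.1) and

$$\delta_N=\frac{6(4kp)^{k/2}}{\sigma\sqrt N}.$$

**Theorem 3.4.** *Under Assumption 3.3, let $\delta\ge\delta_N$. Each of the following holds with probability at least $1-2\sigma$.*

*(i) The output of Algorithm 1 satisfies $L_T(\widehat{\mathcal S})\le(1+\epsilon)\operatorname{opt}_d(T)+4\delta$.*

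*(ii) Algorithm 2 stops within $C(k,d_x,\sigma)(N+p+q)^3$ operations, and its output satisfies $\dim\widehat{\mathcal S}\le d_x$ and $L_T(\widehat{\mathcal S})\le4\delta$.*

The next theorem gives a guarantee for dCov itself. It does not require knowledge of $k_0$.

**Theorem 3.5 (Recovery with unknown dimension).** *Under Assumption 3.3, fix $\tau\in(0,1)$ and run Algorithm 2 with*

$$k=\lceil240/\tau^2\rceil,\qquad\delta=\frac{\tau e^{-2/\tau}}{32},\qquad N\ge\frac{36(4kp)^k}{\sigma^2\delta^2}.$$

*On the event of Theorem 3.4(ii), the following hold.*

*(i) $\dim\widehat{\mathcal S}\le d_x$, and $\mathcal V^2(u^TX,Y)\le\tau$ for every unit vector $u\perp\widehat{\mathcal S}$.*

*(ii) Suppose also that the linearity assumption holds and $d_x\ge1$. For $t\in(0,1]$, the number*

$$\gamma(t)=\min\{\mathcal V^2(u^TX,Y):\|u\|=1,\ \|P_{\mathcal S_X}u\|\ge t\}$$

*is positive. If $\tau<\gamma(t)$, then $\dim\widehat{\mathcal S}=d_x$ and $\Delta(\widehat{\mathcal S},\mathcal S_X)<t$.*

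The number $\gamma(1)$ is the separation constant of Ni et al. So the dimension is recovered exactly once $\tau$ is below that constant. For a fixed distribution, a fixed order $k$ also gives a polynomial rate.

**Corollary 3.6.** *Under Assumption 3.3 and the linearity assumption, run Algorithm 2 with $k\ge k_0$ and $\delta=\delta_N$. There are $c,\nu>0$, depending on $k$ and the distribution, with the following property. If $4\delta_N<c$, then on the event of Theorem 3.4(ii),*

$$\dim\widehat{\mathcal S}=d_x,\qquad\Delta(\widehat{\mathcal S},\mathcal S_X)\le(4\delta_N/c)^{1/\nu}.$$

These three results are proved in Appendix D.

## 4 Illustrative Examples

**Example 4.1 (Parity interactions).** This extends the $V$-structure example of Ni et al. Let $\mathcal F$ be a nonempty family of $k$-subsets of $\{1,\dots,p\}$, with $k\ge2$. Let $X$ be uniform on $\{\pm1\}^p$, and let $I$ be an independent uniform member of $\mathcal F$. Let $Y$ encode $I$ and $\chi=\prod_{l\in I}X_l$. Then

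$$\mathbb E[e^{\mathrm isu^TX}\mid Y]=\prod_l\cos(su_l)+\chi\,\mathrm i^k\prod_{l\in I}\sin(su_l)\prod_{l\notin I}\cos(su_l).$$

Hence $u\in\mathcal I_X$ exactly when $\prod_{l\in I}u_l=0$ for all $I\in\mathcal F$, and we may take $k_0=k$. If a product of coordinates vanishes on a subspace, then one of its factors does. The target subspaces are therefore the coordinate subspaces indexed by minimal hitting sets of $\mathcal F$.

For $k=2$, deciding whether $\operatorname{opt}_d(T)=0$ is the vertex cover problem. It is NP-hard when $d$ is part of the input, so a cost superpolynomial in $d$ is to be expected.

The example also shows that the size in Theorem 2.5 has the right order, as is familiar for hitting sets (Damaschke, 2006). Take a core of $c=\lfloor d/2\rfloor\ge k-1$ vertices. For each $(k-1)$-subset $J$ of the core, add $c$ private vertices, each of which forms a member of $\mathcal F$ together with $J$.

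The private vertices of $J$ and the core vertices outside $J$ form a hitting set of size at most $d$. Every hitting subset of it keeps those private vertices. So the target subspaces of dimension at most $d$ span at least $c\binom c{k-1}$ dimensions, which is of order $d^k$ for fixed $k$.

**Example 4.2 (A small target with a full central subspace).** Let $p\ge2$, let $Y$ be uniform on $\{0,\dots,p\}$, and let $X\mid Y=y\sim N(0,\Sigma_y)$, where

$$\Sigma_0=I,\qquad\Sigma_y=I+\tfrac12(e_1e_y^T+e_ye_1^T)\quad(y\ge1).$$

For $y\ge1$ we have $u^T\Sigma_yu=\|u\|^2+u_1u_y$. Thus $\mathcal I_X=e_1^\perp$ and $d_x=1$.

The log-odds of class $y$ against class $0$ is a quadratic function whose matrix has range $\operatorname{span}(e_1,e_y)$. So the central subspace is $\mathbb R^p$, and the independence condition used for forward selection by Ni et al. fails. Our results apply after rescaling. The example also shows that a target subspace need not be sufficient for predicting $Y$.

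**Example 4.3 (Dependence on the tolerance).** Let $\phi$ be the standard normal density. By Hobby and Rice (1965), there is a function $g:\mathbb R\to\{\pm1\}$ with at most $\ell+1$ sign changes such that $\int z^ag\phi=0$ for $0\le a\le\ell$. Take $X\sim N(0,I_p)$ and $Y=g(v^TX)$, with $\|v\|=1$. The function $g$ is constant on a subinterval of $[-1,1]$ of length at least $2/(\ell+2)$. Hence, for an absolute constant $c>0$,

$$\mathcal V^2(v^TX,Y)=2\int\Big(\int_{-\infty}^tg\phi\Big)^2dt\ge c\ell^{-3}.$$

For $\tau<c\ell^{-3}$, any output satisfying Theorem 3.5(i) has dimension one. If $Y$ is instead an independent sign, it has dimension zero.

For fixed $\ell$ and large $p$, a statistical query algorithm that distinguishes these cases with $v$ unknown needs $2^{p^{\Omega(1)}}$ queries or query tolerance $p^{-\Omega(\ell)}$ (Diakonikolas, Kane and Stewart, 2017; Diakonikolas, Kane and Zarifis, 2020). For such algorithms, the exponent of $p$ must therefore grow at least as $\tau^{-1/3}$.

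## 5 Conclusion

The search for a target subspace can be confined to a random sketch whose dimension does not depend on $p$. For sub-Gaussian predictors, with fixed target dimension and tolerance, this gives a polynomial-time estimator that needs no regression model, no independence among the predictors and no prior knowledge of the dimension.

The constants in (2.3) are far too large for direct use, and we make no claim about numerical performance. Our sample size is of order $p^k$, whereas order $p^{\max(1,k/2)}$ suffices in Gaussian multi-index models (Damian, Lee and Bruna, 2025). We leave open whether that rate is attainable here, and whether Theorem 3.5 extends to heavy-tailed predictors.

## Appendix

Appendix A treats Section 2. Appendix B proves the main theorem. Appendices C and D treat computation and sampling. All auxiliary choices are made from semialgebraic families, so they can be made measurably.

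## A Proofs for Section 2

### A.1 Proof of Proposition 2.3

For $U=u^TX$, put $\Phi_u(s)=\mathbb E[e^{\mathrm isU}\bar\psi]$. Let primes denote an independent copy. The doubly centered version of $\|Y-Y'\|$ is $-2\langle\bar\psi,\bar\psi'\rangle$. Using $|x|=\pi^{-1}\int(1-\cos sx)s^{-2}ds$, we obtain

$$\mathcal V^2(U,Y)=-2\,\mathbb E\big[|U-U'|\langle\bar\psi,\bar\psi'\rangle\big]=\frac2\pi\int_{\mathbb R}\frac{\|\Phi_u(s)\|^2}{s^2}\,ds. \tag{A.1}$$

If $u\in\mathcal I_X$, then $T_a(u,\dots,u)=0$ for all $a\ge1$. Conversely, suppose all these values vanish. The function $\Phi_u$ is analytic in a strip around $\mathbb R$, and its Taylor series at zero vanishes. Thus $\Phi_u=0$, and (A.1) gives $u\in\mathcal I_X$.

So $\mathcal I_X$ is the common zero set of the polynomials $\langle h,T_a(u,\dots,u)\rangle$. By Hilbert's basis theorem, finitely many of them suffice. Let $k_0$ bound their degrees. Finally, by polarization, a symmetric multilinear map vanishes on a subspace exactly when its diagonal does. ∎

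### A.2 Gaussian Vectors in an Unknown Subspace

**Lemma A.1.** *Let $\mathcal F\subseteq\mathbb R^p$ be a fixed subspace of codimension at most $d$, and let $G$ be a standard Gaussian $p\times(n+d)$ matrix. Then $\operatorname{range}(G)$ contains $n$ independent standard Gaussian vectors of $\mathcal F$.*

*Proof.* The kernel of $Q_{\mathcal F}G$ has dimension at least $n$. Choose orthonormal vectors $c_1,\dots,c_n$ in it, as functions of $Q_{\mathcal F}G$. They are independent of $P_{\mathcal F}G$. Hence the vectors $Gc_i=P_{\mathcal F}Gc_i$ have the stated law. ∎

These vectors are used only in the analysis. The algorithm never has to find them.

### A.3 Proof of Theorem 2.5

The sum of all the subspaces in question is the sum of finitely many of them. It therefore suffices to treat one, say $\mathcal S$. Put $\mathcal W=\mathcal S^\perp$.

By Lemma A.1, $\operatorname{range}(G)$ contains independent standard Gaussian vectors $w_1,\dots,w_d$ of $\mathcal W$. Almost surely, $P_{\mathcal S}$ maps $\operatorname{range}(G)$ onto $\mathcal S$.

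We construct subspaces $\mathcal U_t\subseteq\mathcal S\cap\mathcal K$ of dimension $t$, each depending only on $(w_l,h_l)_{l\le t}$. Start with $\mathcal U_0=\{0\}$. Suppose $t<\dim\mathcal S$, and put $\mathcal S'=\mathcal S\cap\mathcal U_t^\perp$.

By minimality of $\mathcal S$, the system is nonzero on $\mathcal U_t^\perp=\mathcal S'\oplus\mathcal W$. Let $j$ be the least integer such that $T_a[\mathcal S'^j,\mathcal W^{a-j}]\ne0$ for some $a$, and fix such an $a$. Since $T$ vanishes on $\mathcal W$, we have $j\ge1$. By polarization, there are $s_1,\dots,s_j\in\mathcal S'$ such that

$$(w,h)\longmapsto\langle h,T_a(s_1,\dots,s_j,w,\dots,w)\rangle$$

is a nonzero polynomial on $\mathcal W\times\mathcal H$. It is almost surely nonzero at $(w,h)=(w_{t+1},h_{t+1})$. Fix this pair.

Choose $x_2,\dots,x_j\in\operatorname{range}(G)$ with $x_i-s_i\in\mathcal W$. Let $v\in\mathcal K$ be the contraction

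$$\langle v,e\rangle=\langle h,T_a(e,x_2,\dots,x_j,w,\dots,w)\rangle.$$

Expand each $x_i$ as $s_i+(x_i-s_i)$. All terms with fewer than $j$ arguments in $\mathcal S'$, and the rest in $\mathcal W$, vanish. This has two consequences.

- For $e\in\mathcal W$, we get $\langle v,e\rangle=0$. Thus $v\in\mathcal S$.
- For $e\in\mathcal S'$, we get $\langle v,e\rangle=\langle h,T_a(e,s_2,\dots,s_j,w,\dots,w)\rangle$. Thus $P_{\mathcal S'}v$ is nonzero and depends only on $(w_l,h_l)_{l\le t+1}$.

Set $\mathcal U_{t+1}=\mathcal U_t+\mathbb Rv=\mathcal U_t+\mathbb RP_{\mathcal S'}v$. After $\dim\mathcal S$ steps we have $\mathcal S\subseteq\mathcal K$. The statement about target subspaces follows from Proposition 2.3. ∎

### A.4 Proof of Corollary 2.6

Let $T_k$ be the polarization of $f$, and let $T_a=0$ for $a<k$. Here $\mathcal H$ is one-dimensional. So the sketch is spanned by one vector for each monomial of degree $k-1$ in $2d$ variables, and there are $\binom{2d+k-2}{k-1}$ such monomials. Theorem 2.5 gives the real case.

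Over $\mathbb C$, run the same proof with complex Gaussian vectors and Hermitian orthogonal complements. Each contraction is then the vector that represents the corresponding complex linear form. ∎

## B Proof of Theorem 3.1

### B.1 A Variance Bound

Bounds of the following kind are standard in tensor sketching (Avron, Nguyen and Woodruff, 2014).

**Lemma B.1.** *Let $\mathcal F_1,\dots,\mathcal F_a$ be Euclidean spaces, with $a\le k$ and $n\ge2k$. Let $\Pi_i=n^{-1}\sum_{l\le n}g_{il}g_{il}^T$, where the $g_{il}$ are independent standard Gaussian vectors of $\mathcal F_i$. For $A,C\in\bigotimes_i\mathcal F_i$, the variable $\langle C,(\bigotimes_i\Pi_i)A\rangle$ has mean $\langle C,A\rangle$ and variance at most $(4k/n)\|C\|^2\|A\|^2$.*

*Proof.* Each factor $\Pi$ has mean $I$, and

$$\mathbb E[\Pi_{bc}\Pi_{b'c'}]=\delta_{bc}\delta_{b'c'}+n^{-1}\delta_{bb'}\delta_{cc'}+n^{-1}\delta_{bc'}\delta_{cb'}.$$

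Expand the second moment by choosing one of these three terms for each factor. Group the indices into multi-indices $x,y,z$ according to that choice. Apart from its power of $1/n$, the resulting term is

$$\sum C_{xyz}A_{xy'z'}C_{x'yz'}A_{x'y'z}=\sum M_{yz,y'z'}M_{yz',y'z},\qquad M_{yz,y'z'}=\sum_xC_{xyz}A_{xy'z'}.$$

By Cauchy–Schwarz, its absolute value is at most $\|M\|^2\le\|C\|^2\|A\|^2$. Choosing the first term in every factor gives $\langle C,A\rangle^2$. The other choices have total weight $(1+2/n)^a-1\le4k/n$. ∎

### B.2 Tilting a Subspace

Let $T$ be a system on $\mathcal E=\mathcal S\oplus\mathcal W$, where the sum is orthogonal and $\dim\mathcal S\le d$. For $0\le j\le k$, define

$$t_j^2=\sum_{a=\max(j,1)}^k\|T_a[\mathcal S^j,\mathcal W^{a-j}]\|^2.$$

Then $t_0=L_T(\mathcal S)$ and $\|T\|\le\sum_j\binom kjt_j$.

**Lemma B.2.** *If $P_{\mathcal S}v\ne0$ and $\|P_{\mathcal W}v\|\le\theta\|P_{\mathcal S}v\|$, then*

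$$\operatorname{opt}_{d-1}(T|_{v^\perp})\le t_0+\sum_{j=1}^k\binom kj\theta^jt_j.$$

*Proof.* Define $B:\mathcal W\to\mathcal S$ by

$$Bw=-\frac{\langle v,w\rangle}{\|P_{\mathcal S}v\|^2}P_{\mathcal S}v,$$

so that $\|B\|_{\rm op}\le\theta$. The space $\mathcal W'=(I+B)\mathcal W$ lies in $v^\perp$ and has codimension $\dim\mathcal S-1$ there.

Since $\|(I+B)w\|\ge\|w\|$, the inverse map from $\mathcal W'$ to $\mathcal W$ has operator norm at most one. Composing one argument of a tensor with a linear map multiplies its Frobenius norm by at most the operator norm of that map. Therefore $\|T|_{\mathcal W'}\|\le\|T\circ(I+B)\|$, where $I+B$ acts on every argument.

Expand $T_a\circ(I+B)$. There are $\binom aj\le\binom kj$ terms with $j$ factors $B$, and each has norm at most $\theta^j\|T_a[\mathcal S^j,\mathcal W^{a-j}]\|$. The triangle inequality gives the claim. ∎

### B.3 Finding One Direction

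**Lemma B.3.** *Let $T$ be a system of order $k$ on $\mathcal E$, and let $d\ge1$, $\epsilon\in(0,1]$ and $\sigma\in(0,1)$. Let $\mathcal S$ attain $\operatorname{opt}_d(T)$, put $\mathcal W=\mathcal S^\perp$, and let*

$$n\ge\frac{32k^3d\,(128k^2d)^k}{\sigma\epsilon^2}.$$

*There are nonrandom spaces $\mathcal F_1,\dots,\mathcal F_{k-1}\in\{\mathcal E,\mathcal W\}$ with the following property. Independently draw $n$ standard Gaussian vectors from each of $\mathcal F_1,\dots,\mathcal F_{k-1}$ and $\mathcal H$. With probability at least $1-\sigma$, some linear combination $v$ of contractions with these vectors satisfies*

$$\operatorname{opt}_{d-1}(T|_{v^\perp})\le(1+\epsilon)\operatorname{opt}_d(T).$$

*Proof.* Here $t_0=\operatorname{opt}_d(T)$. If $t_j\le2^{-k}\epsilon t_0$ for all $j\ge1$, then $\|T\|\le(1+\epsilon)t_0$ and $v=0$ works. Assume that this is not the case.

**Step 1: the allowed angle.** Let $\theta\in[0,1)$ be the largest number such that

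$$\theta^jt_j\le2^{-k}\epsilon t_0\qquad(1\le j\le k). \tag{B.1}$$

By Lemma B.2, it suffices to find $v$ with $P_{\mathcal S}v\ne0$ and $\|P_{\mathcal W}v\|\le\theta\|P_{\mathcal S}v\|$.

**Step 2: the dominant block.** Put

$$\beta=\frac{\theta}{4k\sqrt d},\qquad\Lambda=\frac{(8k\sqrt d)^k}{\epsilon}\ge1.$$

We claim that some $j\ge1$ satisfies

$$t_j>0,\qquad t_i\le\beta t_j\quad(1\le i<j),\qquad t_0\le\Lambda\beta t_j. \tag{B.2}$$

If $t_0=0$, take the least $j$ with $t_j>0$.

If $t_0>0$, then $\beta>0$. Choose $j\ge1$ to maximize $\beta^jt_j$, as one would on a Newton polygon. For $1\le i<j$, this gives $t_i\le\beta^{j-i}t_j\le\beta t_j$. Equality holds in (B.1) at some index $l$, so

$$\beta t_j\ge\beta^jt_j\ge\beta^lt_l=(4k\sqrt d)^{-l}2^{-k}\epsilon t_0\ge t_0/\Lambda.$$

This proves (B.2).

**Step 3: the vector.** For a unit vector $s\in\mathcal S$, a vector $e\in\mathcal E$ and $j\le a\le k$, put

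$$A_a=T_a(s,\cdot)[\mathcal S^{j-1},\mathcal W^{a-j}],\qquad C_a(e)=T_a(e,\cdot)[\mathcal E^{j-1},\mathcal W^{a-j}].$$

Regard both as elements of $\mathcal E^{\otimes(j-1)}\otimes\mathcal W^{\otimes(a-j)}\otimes\mathcal H$. Let $\alpha^2=\sum_a\|A_a\|^2$. As $s$ runs through an orthonormal basis of $\mathcal S$, the values of $\alpha^2$ sum to $t_j^2$. Fix $s$ with $\alpha\ge t_j/\sqrt d$.

Take $\mathcal F_i=\mathcal E$ for $i<j$ and $\mathcal F_i=\mathcal W$ for $i\ge j$. Form $\Pi_1,\dots,\Pi_{k-1}$ and $\Pi_{\mathcal H}$ from the Gaussian vectors as in Lemma B.1. Define $v$ by

$$\langle v,e\rangle=\sum_{a=j}^ka\,\big\langle C_a(e),(\Pi_1\otimes\cdots\otimes\Pi_{a-1}\otimes\Pi_{\mathcal H})A_a\big\rangle.$$

The range of each $\Pi$ is spanned by its Gaussian vectors. Hence $v$ is a linear combination of the permitted contractions.

**Step 4: the mean.** We have $\langle\mathbb Ev,e\rangle=\sum_aa\langle C_a(e),A_a\rangle$. Taking $e=s$ gives

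$$\langle\mathbb Ev,s\rangle\ge\alpha^2\ge\alpha t_j/\sqrt d. \tag{B.3}$$

We also claim that

$$\|P_{\mathcal W}\mathbb Ev\|\le k\alpha\beta t_j. \tag{B.4}$$

Suppose $j\ge2$. For $e\in\mathcal W$, the pairing with $A_a$ involves only the block $T_a[\mathcal S^{j-1},\mathcal W^{a-j+1}]$. Cauchy–Schwarz gives $\|P_{\mathcal W}\mathbb Ev\|\le k\alpha t_{j-1}$, and (B.2) gives (B.4).

Suppose $j=1$. Complete a unit vector $e\in\mathcal W$ to an orthonormal basis of $\mathcal W$, and replace $e$ by $e\cos\varphi+s\sin\varphi$. The squared norm of $T$ on the rotated subspace is minimal at $\varphi=0$, because $\mathcal S$ is optimal. Its derivative there is $2\sum_aa\langle C_a(e),A_a\rangle$. Hence $P_{\mathcal W}\mathbb Ev=0$, and (B.4) holds again.

**Step 5: the fluctuations.** Split each of the $j-1$ arguments in $\mathcal E$ into its $\mathcal S$ and $\mathcal W$ parts. Summing over an orthonormal basis of $\mathcal W$ and using (B.2), we get

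$$\sum_e\sum_a\|C_a(e)\|^2\le\sum_{i=0}^{j-1}\binom{j-1}it_i^2\le2^k\Lambda^2\beta^2t_j^2.$$

In the same way,

$$\sum_a\|C_a(s)\|^2\le\sum_{i=0}^{j-1}\binom{j-1}it_{i+1}^2\le2^kt_j^2.$$

No $t_i$ with $i>j$ appears. This is the reason for drawing some of the vectors inside $\mathcal W$.

Lemma B.1, with the Minkowski and Cauchy–Schwarz inequalities, gives

$$\operatorname{Var}\langle v,e\rangle\le\frac{4k^3}n\alpha^2\sum_a\|C_a(e)\|^2.$$

Since $2^k\Lambda^2=(128k^2d)^k/\epsilon^2$, the choice of $n$ gives $4k^32^k\Lambda^2/n\le\sigma/(8d)$. Therefore

$$\mathbb E\|P_{\mathcal W}(v-\mathbb Ev)\|^2\le\frac\sigma{8d}(\alpha\beta t_j)^2,\qquad\operatorname{Var}\langle v,s\rangle\le\frac\sigma{8d}(\alpha t_j)^2.$$

By Chebyshev's inequality, with probability at least $1-\sigma$ we have both

$$\|P_{\mathcal W}(v-\mathbb Ev)\|\le\frac{\alpha\beta t_j}{2\sqrt d},\qquad|\langle v-\mathbb Ev,s\rangle|\le\frac{\alpha t_j}{2\sqrt d}.$$

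If $\beta=0$, the first inequality holds almost surely. Combining these bounds with (B.3) and (B.4),

$$\|P_{\mathcal S}v\|\ge\frac{\alpha t_j}{2\sqrt d}>0,\qquad\|P_{\mathcal W}v\|\le2k\alpha\beta t_j.$$

Thus $\|P_{\mathcal W}v\|/\|P_{\mathcal S}v\|\le4k\sqrt d\,\beta=\theta$, as Step 1 requires. ∎

### B.4 Iteration

Put $\epsilon'=\epsilon/(2d)$, $\sigma'=\sigma/d$ and

$$n=\left\lceil\frac{128k^3d^4(128k^2d)^k}{\sigma\epsilon^2}\right\rceil.$$

This $n$ meets the requirement of Lemma B.3 for $\epsilon'$, $\sigma'$ and every dimension at most $d$. By (2.3), both $d(k-1)(n+d)$ and $dn$ are at most $m$. So we can reserve, for each of $d$ rounds, $k-1$ fresh blocks of $n+d$ columns of $G$ and $n$ fresh vectors $h_l$.

Starting from $\mathcal U_0=\{0\}$, we construct $\mathcal U_t\subseteq\mathcal K$, depending only on the first $t$ rounds, such that

$$\dim\mathcal U_t\le t,\qquad\operatorname{opt}_{d-t}(T|_{\mathcal U_t^\perp})\le(1+\epsilon')^t\operatorname{opt}_d(T). \tag{B.5}$$

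Let $t<d$ and condition on the first $t$ rounds. Apply Lemma B.3 to the restriction of $T$ to $\mathcal E=\mathcal U_t^\perp$, with dimension $d-t$. Both $\mathcal E$ and the space $\mathcal W$ of that lemma have codimension at most $d$ in $\mathbb R^p$. By Lemma A.1, the fresh blocks supply the required independent Gaussian vectors inside $\operatorname{range}(G)$.

A contraction of the restricted system is the projection onto $\mathcal U_t^\perp$ of the corresponding contraction of $T$. Since $\mathcal U_t\subseteq\mathcal K$, this projection lies in $\mathcal K$. So the vector $v$ of Lemma B.3 lies in $\mathcal K$. With conditional probability at least $1-\sigma'$, the space $\mathcal U_{t+1}=\mathcal U_t+\mathbb Rv$ satisfies (B.5).

All rounds succeed with probability at least $1-\sigma$. In that case

$$L_T(\mathcal U_d)\le e^{\epsilon/2}\operatorname{opt}_d(T)\le(1+\epsilon)\operatorname{opt}_d(T).$$

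This proves Theorem 3.1. ∎

## C Proof of Theorem 3.2

The inner products of a standard Gaussian $h_l$ with the centered vectors $\psi(Y_i)$ have joint law $N(0,D)$. Hence Step 2 computes the $(m,m)$-sketch of $\widehat T$. The accuracy claim follows from Theorem 3.1, and it remains to implement Step 3.

The loss cannot increase when the subspace grows. If $\widehat T=0$ or $\dim\mathcal K\le d$, return $\mathcal K$. Otherwise let $\xi_i$ be the coordinates of $P_{\mathcal K}X_i$ in an orthonormal basis of $\mathcal K$. Represent a candidate subspace by a $(\dim\mathcal K)\times d$ matrix $B$ with $B^TB=I$. Then

$$X_i^TQ_{\mathcal S}X_j=X_i^TX_j-\xi_i^TBB^T\xi_j.$$

So (2.2) is a polynomial of degree at most $2k$ in at most $rd$ variables. Computing $D$, a factorization of $D$, the sketch and the coefficients of this polynomial takes $(N+p+q)^3r^{O(k)}$ operations.

We use the following theorem of Renegar (1992). The solvability of $s$ real polynomial equations and inequalities of degree at most $e\ge2$ in $v$ variables can be decided with $(se)^{O(v)}$ real arithmetic operations and comparisons. Each decision below therefore costs $r^{O(rd)}$.

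First bisect $[0,\|\widehat T\|]$ to find a feasible bound $\ell$ on the loss that is within $\delta/2$ of the minimum. Then bisect the range $[-1,1]$ of each entry of $B$, always keeping a box that contains an orthonormal $B$ of loss at most $\ell$. Stop when every point of the box is within operator norm

$$\rho=\min\{1/2,\ \delta/(2k\|\widehat T\|)\}$$

of its center $B'$. Then $B'$ has rank $d$, and its column space is within distance $\rho$ of that of $B$.

Replacing one projection at a time in each tensor gives

$$|L_{\widehat T}(\mathcal S)-L_{\widehat T}(\mathcal S')|\le k\|\widehat T\|\,\Delta(\mathcal S,\mathcal S').$$

So the subspace given by $B'$ has loss at most $\ell+\delta/2$. The number of decisions is $r^{O(1)}\log(2+\|\widehat T\|/\delta)$. ∎

## D Proofs for Section 3.2

### D.1 Proof of Theorem 3.4

Let $Z=(X,X^{\otimes2},\dots,X^{\otimes k})$, so that $T=\mathbb E[Z\otimes\bar\psi]$. By Minkowski's inequality, $\|X\|_{L^s}\le\sqrt{sp}$ for $s\ge2$. Hence

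$$\|Z\|_{L^4}\le\sum_{a\le k}(4ap)^{a/2}\le2(4kp)^{k/2}.$$

Since $\|\psi(Y)\|^2=\|Y\|$, we have $\|\bar\psi\|_{L^2}\le1$ and $\|\bar\psi\|_{L^4}\le2$. Now

$$\widehat T-T=\Big(\frac1N\sum_iZ_i\otimes\bar\psi_i-T\Big)-\Big(\frac1N\sum_iZ_i\Big)\otimes\Big(\frac1N\sum_i\bar\psi_i\Big).$$

Independence and Cauchy–Schwarz give

$$\mathbb E\|\widehat T-T\|\le\frac{\|Z\|_{L^4}\|\bar\psi\|_{L^4}+\|Z\|_{L^2}\|\bar\psi\|_{L^2}}{\sqrt N}\le\sigma\delta_N.$$

By Markov's inequality, $\|\widehat T-T\|\le\delta$ with probability at least $1-\sigma$. On this event, $|L_{\widehat T}(\mathcal S)-L_T(\mathcal S)|\le\delta$ for every $\mathcal S$.

(i) Except on a further event of probability at most $\sigma$, Theorem 3.2 gives

$$L_T(\widehat{\mathcal S})\le(1+\epsilon)(\operatorname{opt}_d(T)+\delta)+2\delta\le(1+\epsilon)\operatorname{opt}_d(T)+4\delta.$$

(ii) By Proposition 2.3, $\operatorname{opt}_{d_x}(T)=0$, so $\operatorname{opt}_{d_x}(\widehat T)\le\delta$. If Algorithm 2 reaches $d=d_x$, then with probability at least $1-\sigma$ it finds empirical loss at most $3\delta$ and stops. This is automatic when $d_x$ is $0$ or $p$. Whenever it stops, its output has population loss at most $4\delta$.

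Finally, $\|T\|\le2(4kp)^{k/2}$, so $\|\widehat T\|/\delta\le1+\sqrt N$. Summing the costs in Theorem 3.2 over $d\le d_x$, together with the cost of evaluating (2.2), gives the operation count. ∎

### D.2 Proof of Theorem 3.5

The condition on $N$ says that $\delta\ge\delta_N$, so Theorem 3.4 applies.

(i) Put $R=2/\tau$, so that $4\delta=e^{-R}/(4R)$. Let $u\perp\widehat{\mathcal S}$ be a unit vector. For $a\le k$,

$$\|T_a(u,\dots,u)\|\le L_T(\widehat{\mathcal S})\le4\delta.$$

For $|s|\le R$, Taylor's formula, Cauchy–Schwarz and Assumption 3.3 give

$$\|\Phi_u(s)\|\le4\delta|s|e^R+\frac{|s|^{k+1}(2k+2)^{(k+1)/2}}{(k+1)!}\le\frac{|s|}{4R}+\frac{|s|}R\Big(eR\sqrt{\tfrac2{k+1}}\Big)^{k+1}.$$

Since $k+1\ge8e^2R^2$, the last parenthesis is at most $1/2$. Thus $\|\Phi_u(s)\|\le|s|/(2R)$ on $[-R,R]$. For all $s$, we have $\|\Phi_u(s)\|\le\mathbb E\|\bar\psi\|\le1$. By (A.1),

$$\mathcal V^2(u^TX,Y)\le\frac2\pi\Big(\frac1{2R}+\frac2R\Big)=\frac{5\tau}{2\pi}<\tau.$$

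(ii) The function $u\mapsto\mathcal V^2(u^TX,Y)$ is continuous, and it vanishes exactly on $\mathcal S_X^\perp$. Compactness gives $\gamma(t)>0$.

If $\tau<\gamma(t)$, part (i) gives $\|P_{\mathcal S_X}Q_{\widehat{\mathcal S}}\|_{\rm op}<t\le1$. Hence $\mathcal S_X\cap\widehat{\mathcal S}^\perp=\{0\}$, so $\dim\widehat{\mathcal S}\ge d_x$ and the dimensions are equal. For subspaces of equal dimension, $\Delta(\widehat{\mathcal S},\mathcal S_X)=\|P_{\mathcal S_X}Q_{\widehat{\mathcal S}}\|_{\rm op}$. ∎

### D.3 Proof of Corollary 3.6

On the unit sphere, consider

$$F(u)=\Big(\sum_{a\le k}\|T_a(u,\dots,u)\|^2\Big)^{1/2}\qquad\text{and}\qquad\|P_{\mathcal S_X}u\|.$$

These functions are continuous and semialgebraic, and by Proposition 2.3 they have the same zeros. For two such functions on a compact semialgebraic set, the Łojasiewicz inequality gives $c,\nu>0$ with $F(u)\ge c\|P_{\mathcal S_X}u\|^\nu$ (Bochnak, Coste and Roy, 1998, Corollary 2.6.7).

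Every unit vector $u\perp\widehat{\mathcal S}$ has $F(u)\le L_T(\widehat{\mathcal S})\le4\delta_N$. Therefore $\|P_{\mathcal S_X}Q_{\widehat{\mathcal S}}\|_{\rm op}\le(4\delta_N/c)^{1/\nu}<1$, and we conclude as in Appendix D.2. ∎

## References

- Akbari, R., Afshari, M. and Boddeti, V. N. (2026). Obliviator reveals the cost of nonlinear guardedness in concept erasure. arXiv:2603.07529.
- Avron, H., Nguyen, H. and Woodruff, D. (2014). Subspace embeddings for the polynomial kernel. *NeurIPS*.
- Belrose, N., Schneider-Joseph, D., Ravfogel, S., Cotterell, R., Raff, E. and Biderman, S. (2023). LEACE: Perfect linear concept erasure in closed form. *NeurIPS*.
- Bläser, M., Ikenmeyer, C., Lysikov, V., Pandey, A. and Schreyer, F.-O. (2021). On the orbit closure containment problem and slice rank of tensors. *SODA*.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
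- Cook, R. D. and Weisberg, S. (1991). Comment on "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86.
- Damaschke, P. (2006). Parameterized enumeration, transversals, and imperfect phylogeny reconstruction. *Theoret. Comput. Sci.* 351.
- Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- Derksen, H. (2022). The G-stable rank for tensors and the cap set problem. *Algebra Number Theory* 16.
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D. M. and Zarifis, N. (2020). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*.
- Doğan, M. L., Sakabe, K. and Walter, M. (2026). Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633.
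- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.
- Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16.
- Karam, T. (2023). Small sunflowers and the structure of slice rank decompositions. Preprint.
- Kazhdan, D. and Polishchuk, A. (2023). Linear subspaces of minimal codimension in hypersurfaces. *Math. Res. Lett.* 30.
- Király, F. J., von Bünau, P., Meinecke, F. C., Blythe, D. A. J. and Müller, K.-R. (2012). Algebraic geometric comparison of probability distributions. *J. Mach. Learn. Res.* 13.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.
- Ni, Y., Yu, C., Ko, A. and Huo, X. (2019). Sequential and simultaneous distance-based dimension reduction. arXiv:1903.00037.
- Polishchuk, A. and Wang, C. (2022). Linear subspaces in cubic hypersurfaces. Preprint.
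- Razenshteyn, I., Song, Z. and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. *STOC*.
- Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13.
- Sarlós, T. (2006). Improved approximation algorithms for large matrices via random projections. *FOCS*.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41.
- Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. *J. Comput. Graph. Statist.* 25.
- Song, Z., Woodruff, D. P. and Zhong, P. (2019). Relative error tensor low rank approximation. *SODA*.
- Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Stat.* 3.
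- Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.
- Vempala, S. and Xiao, Y. (2011). Structure from local optima: Factoring distributions and learning subspace juntas. arXiv:1108.3329.
- Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27.
- von Bünau, P., Meinecke, F. C., Király, F. J. and Müller, K.-R. (2009). Finding stationary subspaces in multivariate time series. *Phys. Rev. Lett.* 103.
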